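# Inertial Newton Sketch: Global Convergence with the Effective Hessian Dimension at the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sketched Newton methods for self-concordant, strongly convex, composite objectives. Their global guarantees require a sketch as large as the maximal effective dimension of the Hessian over the initial sublevel set. We show that the effective dimension $d^*$ at the minimizer suffices, even though the maximum can exceed it by a factor exponential in the initial optimality gap $\Delta$. This requires a new algorithm, since the adaptive Newton sketch can be forced to use $\Omega(\Delta d^*)$ rows. We add momentum, and obtain a method with $O(d^*)$ rows that reaches accuracy $\delta$ in $O(\Delta+\log(1/\delta))$ expected iterations from any feasible point, with no dependence on a condition number. Larger sketches give fewer iterations than the classical bound for the damped Newton method with exact Hessians. With $m\gtrsim d^*$ rows, the count is $\widetilde O(\sqrt\Delta+\Delta(d^*/m)^{1/3})$ in general and $\widetilde O(\sqrt\Delta+\Delta(d^*)^{1/3}/m)$ for separable losses. We also give a version that needs no knowledge of $d^*$ and certifies its output.

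## 1 Introduction

The problem studied in this paper is
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\{f(x):=f_0(x)+g(x)\},$$
where $f_0$ and $g$ are self-concordant and $\nabla^2g\succeq\mu I$ with $\mu>0$. The Hessian of $g$ is cheap to work with. The Hessian of $f_0$ is given in factored form, $\nabla^2f_0(x)=A(x)^\top A(x)$ with $A(x)\in\mathbb R^{n\times d}$.

Let $x_0$ be a feasible starting point and $\Delta:=f(x_0)-f(x^*)$. The damped Newton method reaches accuracy $\delta$ in $O(\Delta+\log\log(1/\delta))$ iterations, each of cost $O(nd^2)$. The Newton sketch (Pilanci & Wainwright, 2017) lowers this cost. It draws a random $S\in\mathbb R^{m\times n}$ and replaces $H(x):=\nabla^2f(x)$ by
$$H_S(x):=A(x)^\top S^\top SA(x)+\nabla^2g(x).$$
Lacotte, Wang & Pilanci (2021) proved that it converges in $O(\Delta+\log(1/\delta))$ iterations once $m\gtrsim\overline d_\mu$, up to logarithms, where
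$$d_\mu(x):=\operatorname{tr}\big(\nabla^2f_0(x)(\nabla^2f_0(x)+\mu I)^{-1}\big),\qquad \overline d_\mu:=\sup_{f(x)\le f(x_0)}d_\mu(x).$$

The supremum accounts for curvature that may be unrelated to the solution. The quantity that describes the solution, such as the number of degrees of freedom of a fitted model, is
$$d^*:=\max\{1,d_\mu(x^*)\}.$$
The two can be far apart. For $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, take $f_0=-\log(t-\|y\|^2/(2d))$, $g=\frac12\|x\|^2$ and $x_0=(1/d,0)$. Then $x^*=(1,0)$, $\Delta\le\log d$ and $d^*\le3/2$, whereas $\overline d_\mu\ge d_\mu(x_0)\ge d/2$. We therefore ask:

*Can a sketch that is only large enough for the Hessian at the optimum retain the global complexity of Newton's method?*

**Contributions.** We first show that a finer analysis of the existing algorithm cannot answer this question. The adaptive method of Lacotte et al. (2021) can be driven to a sketch size $\Omega(\Delta d^*)$, and neither an exact line search nor extra regularization helps (Proposition 1).

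Our main contribution is a positive answer for a method with momentum (Theorem 1). A sketch of size $O(d^*)$ gives $O(\Delta+\log(1/\delta))$ expected iterations. The same theorem trades sketch size against iterations, down to the $\widetilde O(\sqrt\Delta)$ count that Dvurechensky & Nesterov (2024) obtain by path-following with exact Hessians. For separable losses, this count needs only $O(d^*+\sqrt\Delta\,(d^*)^{1/3})$ rows. Finally, given an upper bound on $\Delta$, we remove the need to know $d^*$ (Theorem 2).

The following informal argument explains why momentum helps. Let
$$D(x):=f(x^*)-f(x)-\langle\nabla f(x),x^*-x\rangle .$$
We prove that $\nabla^2f_0(x)\preceq144(1+D(x))^2\nabla^2f_0(x^*)$. Hence, for $\mu=1$, a sketch of size $d^*$ is accurate at $x$ once the Hessian is shifted by about $(1+D(x))^2I$. An implicit step of duration $h$ for the equation $\ddot x+\dot x+\nabla f(x)=0$ shifts the Hessian by about $h^{-2}I$. We may thus take $h\approx1/(1+D)$, and the number of steps is about $\int(1+D)\,dt$. Differentiating $\langle x-x^*,\dot x\rangle$ shows that $\int D\,dt=O(\Delta)$. Without momentum the shift would be $h^{-1}I$, and one would have to control $\int D^2\,dt$.

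**Other related works.** Dereziński et al. (2021) give sharp rates in terms of the effective dimension at the optimum, for starting points close to it. Marteau-Ferey et al. (2019) obtain global convergence for generalized self-concordant losses by decreasing the regularization, with sketch sizes governed by the data matrix. Subedi et al. (2026) work below the effective dimension by averaging over many workers, with guarantees for quadratic models. Momentum has been combined with sketched or subsampled Hessians by Lacotte & Pilanci (2020) for ridge regression, and by Ye et al. (2020) under smoothness assumptions. To our knowledge, no earlier global Newton-type bound for self-concordant objectives has a sketch size that depends on $\nabla^2f_0(x^*)$ alone.

We borrow several ideas. Our method discretizes an inertial system with Hessian-driven damping, introduced by Alvarez et al. (2002), and Lyapunov functions made of an energy and a cross term are standard for such systems. Treating the step size as a biased random walk comes from the analysis of probabilistic models (Cartis & Scheinberg, 2018; Paquette & Scheinberg, 2020). Lemma 1 is an analogue of the classical comparison of Hessians of a barrier (Nesterov & Nemirovskii, 1994, Section 2.3), with no barrier parameter. Doubling the sketch size follows Lacotte & Pilanci (2020).

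### 1.1 Notations and background

We write $\|z\|_M^2=z^\top Mz$ and $B_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$, so that $D(x)=B_f(x^*,x)$. Constants in $O(\cdot)$ are universal, and we have not optimized them.

A self-concordant function $\varphi$ is closed, convex and $C^3$ on an open domain, and it satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$ along every line. Let $x\in\operatorname{dom}\varphi$ and $r=\|y-x\|_{\nabla^2\varphi(x)}$. If $r<1$, then $y\in\operatorname{dom}\varphi$ and
$$(1-r)^2\nabla^2\varphi(x)\preceq\nabla^2\varphi(y)\preceq(1-r)^{-2}\nabla^2\varphi(x),\qquad B_\varphi(y,x)\le\frac{r^2}{2(1-r)}.\tag{1}$$
For every $y\in\operatorname{dom}\varphi$, writing $B=B_\varphi(y,x)$,
$$B\ge\frac{r^2}{2(1+r)},\qquad\text{and hence}\qquad r\le2B+\sqrt{2B}\le3B+\tfrac12 .\tag{2}$$
The Newton decrement $\lambda_f(x)=\|\nabla f(x)\|_{H(x)^{-1}}$ satisfies
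$$\frac{\lambda_f(x)^2}{2(1+\lambda_f(x))}\le f(x)-f(x^*),\qquad\text{and}\qquad f(x)-f(x^*)\le\lambda_f(x)^2\ \text{ if }\lambda_f(x)\le\tfrac12.\tag{3}$$
These facts are in Nesterov (2004, Section 4.1). Inequalities (1) and (2) extend to singular Hessians by adding a vanishing quadratic. The sketched decrement is $\widetilde\lambda_f(x)=\|\nabla f(x)\|_{H_S(x)^{-1}}$. We call $f_0$ *separable* if $f_0(x)=\sum_i\ell_i(a_i^\top x)$ with self-concordant univariate $\ell_i$.

A random matrix $S$ has *capacity* $K\ge1$ if $\mathbb E\,S^\top S=I_n$ and, for every fixed $M$ with $\|M\|_2\le1$ and $\|M\|_F^2\le K$,
$$\mathbb P\big(\|M^\top(S^\top S-I_n)M\|_2\le\tfrac1{100}\big)\ge\tfrac78 .$$
By the stable-rank bounds of Cohen et al. (2016), capacity $K$ is attained with $m=O(K)$ rows by Gaussian matrices. It is attained with $m=O(K\log2K)$ by the subsampled randomized Hadamard transform (SRHT), and with $m=O(K^2)$ by the sparse embedding with one nonzero per column (SJLT).

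### 1.2 Organization of the paper

Section 2 bounds the effective dimension away from the optimum and gives the lower bound for the Newton sketch. Section 3 contains the algorithm, the main theorem and applications. Section 4 treats unknown $d^*$ and compares complexities. All proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2 Preliminaries

Over a sublevel set, the Hessian can be exponentially larger than at the optimum. In terms of the Bregman divergence taken in the opposite order, its growth is only quadratic.

**Lemma 1 (Comparison of Hessians).** *If $\varphi$ is self-concordant and $x,y\in\operatorname{dom}\varphi$, then*
$$\nabla^2\varphi(x)\preceq144\,(1+B_\varphi(y,x))^2\,\nabla^2\varphi(y).$$

Call an integer $k\ge1$ *admissible* if $k=1$ or if $f_0$ is separable.

**Lemma 2 (Effective dimension away from the optimum).** *Let $k$ be admissible, $\rho>0$ and $x\in\operatorname{dom}f$. If $\gamma\ge144\rho\,(1+D(x)/k)^2$, then $d_\gamma(x)\le d_\rho(x^*)+k-1$.*

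Our method carries a velocity $v$. Along $v$, the sketch has to be accurate without the help of the shift $\gamma$. Let $P_v$ be the orthogonal projector onto $v^\perp$, and define
$$\boxed{\mathcal E_{x,v,\gamma}:=\Big\{-\tfrac1{100}G\preceq H_S(x)-H(x)\preceq\tfrac1{100}G\Big\},\qquad G:=H(x)+\gamma P_v .}$$

**Lemma 3 (Concentration).** *If $S$ has capacity $d_\gamma(x)+1$, then $\mathbb P(\mathcal E_{x,v,\gamma})\ge7/8$.*

The next result shows that a shift alone does not guarantee progress.

**Proposition 1 (Lower bound for the Newton sketch).** *Let $\nu\in(0,1/2)$, let $d\ge4$ be a power of two, and let $1\le R\le\sqrt d$. There is an instance with $n=d$, $\mu=1$, $\Delta\le14R^2$ and $d^*\le400d/(\nu R)^2$ that has the following property. For a Gaussian, SRHT or SJLT sketch with $m$ rows, with probability at least $1-200m/d$, we have $\widetilde\lambda_f(x_0)>1$ and*
$$f\big(x_0-\alpha(H_S(x_0)+\gamma I)^{-1}\nabla f(x_0)\big)>f(x_0)-\nu\qquad\text{for all }\alpha,\gamma\ge0 .$$

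When the sketched decrement exceeds $1$, Algorithm 2 of Lacotte et al. (2021) stays in place and doubles $m$, unless its step decreases $f$ by a fixed constant $\nu$. By a union bound over the doublings, its sketch size on this instance exceeds $d/4000=\Omega(\nu^2\Delta d^*)$ with probability at least $9/10$. Taking $R^2=d$ gives a bounded $d^*$ and a sketch size proportional to $d$.

## 3 Inertial Newton sketch

The state consists of a point $x$, a velocity $v$ and a time step $h$. A parameter $b\ge1$ sets the strength of the Hessian damping. Put
$$\eta=\tfrac1{100},\qquad\theta=1+\tfrac1{2b},\qquad L=1+\lceil\log_{10}b\rceil .$$

---

**Algorithm 1: Inertial Newton sketch**

Start from $x=x_0$, $v=0$, $h=1/b$. Repeat the following, with $H=H(x)$ and $H_S=H_S(x)$.

1. Draw a fresh sketch $S$. Set $\gamma=\mu/(bh^2)$ and
$$z=(H_S+\gamma I)^{-1}\big(\gamma hv-\nabla f(x)/b\big),\qquad\sigma^2=\|z\|_{H_S}^2+\gamma\|z-hv\|^2 .$$
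Set $s=\min\{1,\eta/\sigma\}$ and $q=s\sigma$.

2. Let $e(p):=\nabla f(x+p)-\nabla f(x)-H_Sp$. Starting from $p_0=0$, compute
$$p_j=sz-(H_S+\gamma I)^{-1}e(p_{j-1}),\qquad j=1,\dots,L .$$
Set $p=p_L$ and $\xi=p/h-sv$.

3. Accept the step if the following tests pass.
   - (T1) $\|p_j\|_H^2+\gamma\|p_j-shv\|^2\le4q^2$ for $1\le j\le L$. This is checked as soon as $p_j$ is computed.
   - (T2) $\|p_L-p_{L-1}\|_H\le2q/b$ and $\|p_L-p_{L-1}\|_{H_S}\le2q/b$.
   - (T3) $f(x+p)+\frac\mu2\|v+\xi\|^2\le f(x)+\frac\mu2\|v\|^2-bq^2/4$.

   If a test fails, reject the step by resetting $s,q,p,\xi$ and all $p_j$ to zero.

4. Set $x\leftarrow x+p$ and $v\leftarrow(1-h)(v+\xi)$. Then set $h\leftarrow\min\{\theta h,1/b\}$ if $s=1$, and $h\leftarrow h/\theta$ otherwise.

---

Since $q\le\eta$, test (T1) and (1) keep every evaluation inside $\operatorname{dom}f$. For $b=1$ we have $L=1$ and $p=sz$, so an iteration uses one gradient and one linear solve. When the sketch is too small for the current Hessian, the method shortens $h$ and keeps the sketch size fixed.

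**Lemma 4 (Acceptance).** *On the event $\mathcal E_{x,v,\gamma}$, the step is accepted.*

Define the energy and the Lyapunov function
$$E:=f(x)-f(x^*)+\tfrac\mu2\|v\|^2,\qquad \mathcal L:=2000E+\mu\langle x-x^*,v\rangle+bhD(x).$$
By (T3), the energy never increases. Strong convexity gives $\mu|\langle x-x^*,v\rangle|\le E$, so
$$E\le\mathcal L\le2001E+bhD(x).\tag{4}$$
We write $\mathbb E_t$ for expectation conditional on the history before the sketch of iteration $t$ is drawn. The next bound uses only $\mathbb E\,S^\top S=I_n$, so it holds for every sketch size.

**Lemma 5 (Lyapunov decrease).** *At every iteration,*
$$\mathbb E_t\,\mathcal L_{t+1}\le\mathcal L_t-\tfrac1{10}h_tD(x_t)-h_tE_t\,\mathbb E_t[s_t].$$

For $\delta\in(0,1/4]$, let $T$ be the first iteration with $E_T\le\delta$. Then $f(x_t)-f(x^*)\le\delta$ for all $t\ge T$. Set
$$\Lambda:=\log\frac{2+\langle\nabla f(x_0),x_0-x^*\rangle}{\delta}.$$
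Lemma 6 in Appendix B shows that $\Lambda=O(\Delta+\log(1/\delta))$ on every instance.

**Theorem 1 (Global convergence guarantees).** *Let $b\ge1$ and $\rho>0$, and let $k$ be admissible. If the sketches have capacity $d_\rho(x^*)+k$, then Algorithm 1 satisfies*
$$\mathbb E\,T=O\left(\frac\Delta b+b\Lambda+\sqrt{\frac{b\rho}\mu}\Big(\frac\Delta k+\Lambda\Big)\right).$$

The parameters $\rho$ and $k$ enter only the analysis. Two consequences follow.

**Corollary 1 (Sketch size $d^*$).** *There is a universal constant $C_0$ such that, with $b=1$ and capacity $2d^*$,*
$$\boxed{\mathbb E\,T\le C_0\big(\Delta+\log(1/\delta)\big).}$$

**Corollary 2 (Larger sketches).** *Let $K\ge d^*$ be an integer, and let the sketches have capacity $2K$. Put $\omega=(d^*/K)^{1/3}$ in general, and $\omega=(d^*)^{1/3}/K$ if $f_0$ is separable. With $b=\min\{1/\omega,\,1+\sqrt{\Delta/\Lambda}\}$,*
$$\mathbb E\,T=O\big(\omega\Delta+\sqrt{\Delta\Lambda}+\Lambda\big).$$
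*The statement remains true if $d^*$, $\Delta$ and $\Lambda$ are replaced throughout by upper bounds.*

Corollary 1 answers the question of the introduction. For separable losses, the choice $K=\lceil d^*\rceil$ already divides the term linear in $\Delta$ by $(d^*)^{2/3}$. We do not know whether the exponents in Corollary 2 are optimal.

The final convergence rate is linear. Once the gap is at most $1/12$, however, the remaining sublevel set has $\overline d_\mu\le4d^*$ (Lemma 7). The superlinear and quadratic modes of Lacotte et al. (2021) can then be started with $4d^*$ in place of $\overline d_\mu$.

### 3.1 Some applications of the inertial Newton sketch

**Example 1 (Projection onto polyhedra).** The barrier method for projecting $y$ onto $\{x:a_i^\top x\le c_i,\ i\le n\}$ uses $f_0=-\sum_i\log(c_i-a_i^\top x)$ and $g=\frac\mu2\|x-y\|^2$. Starting from the minimizer for $\mu/2$, we have $\Delta\le n$ (Boyd & Vandenberghe, 2004, Section 11.5). The bound of Lacotte et al. (2021) is then of order $n$ iterations with sketch size $\overline d_\mu$. Corollary 2 gives $O(\sqrt{n\Lambda}+\Lambda)$ iterations with capacity $O(d^*+\sqrt n\,(d^*)^{1/3})$. The dual of the Lasso is a projection problem of this kind.

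**Example 2 (Poisson inverse problems).** Let $f_0=\sum_i(a_i^\top x-y_i\log a_i^\top x)$ with counts $y_i\ge1$, and let $g=\frac\mu2\|x\|^2$. The Hessian is unbounded near the boundary of the domain. Our sketch size depends only on the observed information $\sum_iy_ia_ia_i^\top/(a_i^\top x^*)^2$ at the fitted model.

## 4 Adaptive inertial Newton sketch

A rejected step does not show that the sketch is smaller than $d^*$, because the curvature that caused it may disappear later. We therefore enlarge the sketch only after a full budget of iterations. This requires a bound $\overline\Delta\ge\Delta$, which any lower bound on $f$ provides.

---

**Algorithm 2: Adaptive inertial Newton sketch**

The inputs are $x=x_0$, $\overline\Delta$, $\delta\in(0,1/4]$ and a failure probability $\varepsilon\in(0,1/2]$. For $j=1,2,\dots$:

1. Set $\delta_j=2^{-j}\varepsilon\delta/4$.
2. Run Algorithm 1 from $x$, with $b=1$ and capacity $2^j$, for $\lceil8C_0(\overline\Delta+\log(1/\delta_j))\rceil$ iterations. Replace $x$ by the last iterate.
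3. Draw a fresh sketch of capacity $2^j$. Return $x$ if $\widetilde\lambda_f(x)^2\le4\delta_j$.

---

### 4.1 Time and memory complexity guarantees

**Theorem 2 (Guarantees of the adaptive method).** *Algorithm 2 terminates almost surely, and its output satisfies $f(x)-f(x^*)\le\delta$ with probability at least $1-\varepsilon$. For every $t\ge1$, its final capacity is less than $8td^*$ with probability at least $1-t^{-2}$. Its expected total number of iterations is*
$$O\Big(\log(2d^*)\big(\overline\Delta+\log\tfrac{d^*}{\varepsilon\delta}\big)\Big).$$

Suppose that $\nabla^2g$ is diagonal, that $m\le d$, and that function values, gradients and $A(x)$ cost $O(nd)$. With the SRHT and the Woodbury identity, one iteration of Algorithm 1 takes time $O(nd\log(2mb)+m^2d)$. The sketched Hessian occupies $O(md)$ memory.

**Table 1.** Guarantees up to constants, and up to logarithms in the sketch size. Earlier sketching methods are listed in their linearly convergent mode.

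| Method | Iterations | Sketch size |
|---|---|---|
| Damped Newton | $\Delta+\log\log(1/\delta)$ | exact Hessian |
| Dvurechensky & Nesterov (2024) | $\widetilde O(\sqrt\Delta)+\log\log(1/\delta)$ | exact Hessian |
| Pilanci & Wainwright (2017) | $\Delta+\log(1/\delta)$ | $d$ |
| Lacotte et al. (2021) | $\Delta+\log(1/\delta)$ | $\overline d_\mu$ |
| Lacotte et al. (2021), adaptive | $(\Delta+\log\overline d_\mu)\log(d/\delta)$ | $\overline d_\mu$ |
| Dereziński et al. (2021) | local guarantee | $d^*$ |
| Algorithm 1, $b=1$ | $\Delta+\log(1/\delta)$ | $d^*$ |
| Algorithm 1 | $\Delta(d^*/K)^{1/3}+\sqrt{\Delta\Lambda}+\Lambda$ | $K\ge d^*$ |
| Algorithm 1, separable | $\Delta(d^*)^{1/3}/K+\sqrt{\Delta\Lambda}+\Lambda$ | $K\ge d^*$ |
| Algorithm 2 | $(\overline\Delta+\log(d^*/\varepsilon\delta))\log(2d^*)$ | $d^*$ |

## A Proof of main results

### A.1 Proof of Lemma 1

Write $\|\cdot\|_x=\|\cdot\|_{\nabla^2\varphi(x)}$ and $B=B_\varphi(y,x)$. Take any $z$ with $\|z\|_y\le1/2$. Replacing $z$ by $-z$ if necessary, assume $\langle\nabla\varphi(y)-\nabla\varphi(x),z\rangle\le0$. By (1), $y+z\in\operatorname{dom}\varphi$ and
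$$B_\varphi(y+z,x)=B+B_\varphi(y+z,y)+\langle\nabla\varphi(y)-\nabla\varphi(x),z\rangle\le B+\tfrac14 .$$
Applying (2) to $y+z$ and to $y$ gives
$$\|z\|_x\le\|y+z-x\|_x+\|y-x\|_x\le6B+\tfrac74\le6(1+B).$$
By homogeneity, $\|z\|_x\le12(1+B)\|z\|_y$ for all $z$. If $\|z\|_y=0$, this follows by applying the displayed bound to all multiples of $z$. ∎

### A.2 Proof of Lemma 2

The map $X\mapsto\operatorname{tr}X(X+\gamma I)^{-1}=d-\gamma\operatorname{tr}(X+\gamma I)^{-1}$ is monotone on positive semidefinite matrices. Adding a positive semidefinite matrix of rank one increases it by at most $1$, since $\gamma(X+\gamma I)^{-1}$ then changes by a matrix of rank one and norm at most $1$.

For $k=1$, apply Lemma 1 to $f_0$ and use $B_{f_0}(x^*,x)\le D(x)$. This gives $\nabla^2f_0(x)\preceq(\gamma/\rho)\nabla^2f_0(x^*)$, so $d_\gamma(x)\le d_\rho(x^*)$.

In the separable case, let $D_i=B_{\ell_i}(a_i^\top x^*,a_i^\top x)\ge0$. Since $\sum_iD_i\le D(x)$, at most $k-1$ indices have $D_i>D(x)/k$. For the other indices, Lemma 1 gives $\ell_i''(a_i^\top x)\le(\gamma/\rho)\ell_i''(a_i^\top x^*)$. Hence $\nabla^2f_0(x)\preceq(\gamma/\rho)\nabla^2f_0(x^*)+Y$, where $Y\succeq0$ has rank at most $k-1$. The claim follows. ∎

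### A.3 Proof of Lemma 3

Let $A=A(x)$ and $M=AG^{-1/2}$. The event is $\|M^\top(S^\top S-I)M\|_2\le1/100$. Since $A^\top A\preceq G$, we have $\|M\|_2\le1$.

The matrices $G\preceq H+\gamma I$ differ by rank at most one. Therefore $AG^{-1}A^\top-A(H+\gamma I)^{-1}A^\top$ is positive semidefinite, of rank at most one and norm at most $1$. Taking traces gives $\|M\|_F^2\le d_\gamma(x)+1$, and the definition of capacity applies. ∎

### A.4 Proof of Proposition 1

**The instance.** Put $\kappa=14/\nu\ge28$. For $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, let
$$f_0=-\log(t^2-\kappa^2\|y\|^2)\ \text{ on }\{t>\kappa\|y\|\},\qquad g=\tfrac12\big((t-R)^2+\|y\|^2\big).$$
The function $f_0$ is the standard self-concordant barrier of a second-order cone. Let $A(x)$ be the symmetric square root of its Hessian. Start at $x_0=(t_0,t_0/\kappa^2,0,\dots,0)$ with $t_0=1/(100R)$, and set $\psi=t_0^2(1-\kappa^{-2})$.

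The minimizer is $(t^*,0)$ with $t^*(t^*-R)=2$, so $R\le t^*\le R+2$. There, $\nabla^2f_0=2(t^*)^{-2}\operatorname{diag}(1,\kappa^2I)$. Bounding $d_\mu(x^*)$ by the trace of this matrix gives $d^*\le2\kappa^2d/R^2\le400d/(\nu R)^2$. Moreover,
$$\Delta\le R^2-\log\psi+2\log(R+2)\le14R^2 .$$

Let $c=2t_0/\psi$ and $w=(1,-1,0,\dots,0)$. Then $c\ge200R$, $ct_0\le2.01$, and
$$\nabla f_0(x_0)=-cw,\qquad\nabla^2f_0(x_0)=\tfrac2\psi\operatorname{diag}(-1,\kappa^2I)+c^2ww^\top .$$
This Hessian is block diagonal. Its leading $2\times2$ block has norm at most $4\kappa^2/\psi$, and the other block is $(2\kappa^2/\psi)I$. The vector $\nabla f(x_0)$ is supported on the first two coordinates. Since $\|\nabla g(x_0)\|\le R$, we have $\|\nabla f(x_0)+cw\|\le c/200$ and $\|\nabla f(x_0)\|\le1.42c$.

**The sketched direction.** Let $\Pi$ be the orthogonal projector onto the row space of $S$. Then $\mathbb E\,\Pi_{ii}\le m/d$. For Gaussian and SJLT sketches, this follows from $\operatorname{tr}\Pi\le m$ and exchangeability of the columns. For the SRHT, it holds because distinct rows are orthogonal and have entries of equal magnitude. By Markov's inequality, $\Pi_{11}+\Pi_{22}\le1/100$ with probability at least $1-200m/d$. Assume this event.

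The first two coordinates of a vector in the row space of $S$ then carry at most $1/10$ of its norm. By the block structure, they carry at most $0.15$ of the norm of a vector in the row space $V$ of $SA(x_0)$. For $\gamma\ge0$, write
$$(H_S(x_0)+\gamma I)^{-1}=(I-Q)/(1+\gamma),$$
where $0\preceq Q\preceq I$ has range in $V$. It follows that $\|Q\nabla f(x_0)\|\le0.15\|\nabla f(x_0)\|$. For $\gamma=0$, this gives $\widetilde\lambda_f(x_0)^2\ge0.85\|\nabla f(x_0)\|^2>1$.

The search direction is a positive multiple of $z=-(I-Q)\nabla f(x_0)/c$, which satisfies $\|z-w\|\le1/2$ and $\|z\|\le1.42$. If $x_0+\alpha z$ is feasible with $\alpha\ge0$, then
$$\kappa(\alpha/2-t_0/\kappa^2)<t_0+3\alpha/2,$$
so $\alpha\le3t_0/\kappa$. By convexity, the decrease in $f$ is at most $\alpha\|\nabla f(x_0)\|\|z\|\le13/\kappa<\nu$. ∎

### A.5 Proof of Lemma 4

In Sections A.5–A.7 we take $\mu=1$. This loses no generality: multiplying $x$ and $v$ by $\sqrt\mu$ divides the Hessians, $\gamma$ and $\rho$ by $\mu$, and leaves the algorithm unchanged.

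**Two general facts.** Suppose $\|p\|_H,\|p'\|_H\le2\eta$. By (1), the Hessian of $f$ lies between $0.95H$ and $1.05H$ on the convex hull of $x$, $x+p$ and $x+p'$. Hence
$$e(p)-e(p')=(\overline H-H_S)(p-p')\quad\text{for some }\ 0.95H\preceq\overline H\preceq1.05H,\tag{5}$$
and both Bregman divergences of $f$ between $x$ and $x+p$ are at most $0.525\|p\|_H^2$.

Next, since $b\gamma h^2=1$, the definitions of $p=p_L$ and $\xi$ give
$$\xi=-sh\nabla f(x)-bh\big(H_Sp+e(p_{L-1})\big),\qquad\|\xi\|^2=b\gamma\|p-shv\|^2 .\tag{6}$$

**Tests (T1) and (T2).** Assume $\mathcal E_{x,v,\gamma}$, and define
$$N(p)^2:=\|p\|_H^2+\gamma\|p-shv\|^2\ge\|p\|_G^2 .$$
As $p_1=sz$, we have $q^2-N(p_1)^2=p_1^\top(H_S-H)p_1$. Thus $0.99q\le N(p_1)\le1.01q$.

For $p,p'$ as in (5), the event gives
$$\|e(p)-e(p')\|_{G^{-1}}\le0.06\|p-p'\|_G.\tag{7}$$
It also gives $H_S+\gamma I\succeq0.99(H+\gamma I)$, because $G\preceq H+\gamma I$. Therefore, whenever $\|p_{j-1}\|_H,\|p_j\|_H\le2\eta$,
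$$\|p_{j+1}-p_j\|_{H+\gamma I}\le\tfrac{0.06}{0.99}\|p_j-p_{j-1}\|_G\le\tfrac1{16}\|p_j-p_{j-1}\|_G .$$
The function $N$ is $1$-Lipschitz for $\|\cdot\|_{H+\gamma I}$. By induction, for $1\le j\le L$,
$$\|p_j-p_{j-1}\|_G\le1.01q\cdot16^{1-j},\qquad0.9q\le N(p_j)\le1.1q .$$
The second bound gives (T1). The first gives (T2), since $16^{L-1}\ge b$, $H\preceq G$ and $H_S\preceq1.01G$.

**Test (T3).** By the event, (7) and $e(0)=0$,
$$\langle H_Sp+e(p_{L-1}),p\rangle\ge\|p\|_H^2-0.07(1.1q)^2\ge\|p\|_H^2-0.09q^2 .$$
Taking the inner product of the first identity in (6) with $p/h=sv+\xi$, we get
$$s\big(\langle\nabla f(x),p\rangle+\langle v,\xi\rangle\big)\le-b\big(N(p)^2-0.09q^2\big)\le0 .$$
Since $0<s\le1$, the same upper bound holds without the factor $s$. The change in $f+\frac12\|v\|^2$ is therefore
$$\begin{aligned}\langle\nabla f(x),p\rangle+\langle v,\xi\rangle+B_f(x+p,x)+\tfrac12\|\xi\|^2&\le-b\big(N(p)^2-0.09q^2\big)+0.53\,bN(p)^2\\&\le-b(0.47\cdot0.81-0.09)q^2\le-bq^2/4 .\qquad∎\end{aligned}$$

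### A.6 Proof of Lemma 5

Drop the index $t$ and mark the next state by $+$. Write
$$u=x-x^*,\quad D=D(x),\quad F=f(x)-f(x^*),\quad r=\|u\|_H,\quad\widetilde r=\|u\|_{H_S},\quad v'=v+\xi .$$
Then $\langle\nabla f(x),u\rangle=F+D$ and $\|u\|^2\le2D$. We use only (5), (6) and the acceptance tests. After a rejection these hold trivially, because the step variables are zero.

**Energy.** By (T3) and $(1-h)^2\le1-h$,
$$E^+\le E-\tfrac b4q^2-\tfrac h2\|v'\|^2 .\tag{8}$$
By (T1), (6) and $bh\le1$, we also have $\|p\|_H\le2q$ and $h\|\xi\|^2\le4q^2$.

**The term $bhD$.** Let $\chi=\langle u,\nabla f(x^+)-\nabla f(x)\rangle$. The definition of $D$ and the Hessian bounds preceding (5) give
$$D^+-D=\chi+B_f(x,x^+),\qquad|\chi|\le2.1qr,\qquad0\le B_f(x,x^+)\le2.1q^2 .$$
If $s=1$, then $0\le b(h^+-h)\le h/2$. Otherwise $b(h^+-h)=-h/(2\theta)$, with $\theta\le3/2$. In both cases,
$$b(h^+-h)\le(s-\tfrac13)h,\qquad b|h^+-h|\le h/2 .\tag{9}$$
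Expand
$$bh^+D^+-bhD=bh(D^+-D)+b(h^+-h)D+b(h^+-h)(D^+-D).$$
The bounds above give
$$bh^+D^+-bhD\le bh\chi+(s-\tfrac13)hD+1.05\,hqr+3.15\,q^2 .\tag{10}$$

**The cross term.** We have
$$\langle u^+,v^+\rangle-\langle u,v\rangle=\langle u,\xi\rangle-h\langle u,v'\rangle+(1-h)\langle p,v'\rangle .$$
By (5),
$$H_Sp+e(p_{L-1})=\nabla f(x^+)-\nabla f(x)-(\overline H-H_S)(p_L-p_{L-1}).$$
Insert this in (6). Test (T2) and the Cauchy–Schwarz inequality for $\overline H$ and for $H_S$ give
$$\langle u,\xi\rangle\le-sh(F+D)-bh\chi+hq(2.1r+2\widetilde r).\tag{11}$$
Since $p=h(sv'+(1-s)\xi)$, the other two terms satisfy
$$-h\langle u,v'\rangle\le\tfrac h{20}D+10h\|v'\|^2,\qquad(1-h)\langle p,v'\rangle\le\tfrac32h\|v'\|^2+2q^2 .$$

**Combining the bounds.** Let $W=\langle u,v\rangle+bhD$. The terms $bh\chi$ and $shD$ cancel between (10) and (11), leaving
$$W^+-W\le-shF-\big(\tfrac13-\tfrac1{20}\big)hD+hq(4r+2\widetilde r)+6q^2+12h\|v'\|^2 .$$
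Let $\overline q=(\mathbb E_t\,q^2)^{1/2}\le1/100$. The sketch is fresh and unbiased, so $\mathbb E_t\,\widetilde r^{\,2}=r^2$. By Cauchy–Schwarz and (2),
$$\mathbb E_t[q(4r+2\widetilde r)]\le6\overline qr\le6\overline q\,(2D+\sqrt{2D})\le0.12D+\tfrac1{20}D+360\overline q^{\,2}.$$
Adding $2000$ times (8), and using $b\ge1$, we obtain
$$\mathbb E_t\,\mathcal L^+-\mathcal L\le-hF\,\mathbb E_t[s]-\tfrac1{10}hD-134\overline q^{\,2}-988h\,\mathbb E_t\|v'\|^2 .$$
Finally, $\frac h2\|v\|^2\le h\|v'\|^2+4q^2$, so the last two terms add up to at most $-\frac h2\|v\|^2$. Since $E=F+\frac12\|v\|^2$ and $s\le1$, the lemma follows. ∎

### A.7 Proof of Theorem 1

Write $D_t=D(x_t)$, and note that $\Delta+D_0=\langle\nabla f(x_0),x_0-x^*\rangle$. Since $E_t\le\Delta$, the pairs $(x_t,v_t)$ stay in a compact subset of $\operatorname{dom}f\times\mathbb R^d$. Hence $\mathcal L_t$ is bounded. Sums up to stopping times below are justified by truncation and monotone convergence.

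**Initial phase.** Let $\tau$ be the first $t$ with $\mathcal L_t\le2002(1+\Delta)$. For $t<\tau$, inequality (4) gives $bh_tD_t\ge\mathcal L_t/2002$. Lemma 5 then yields $\mathbb E_t\,\mathcal L_{t+1}\le(1-c/b)\mathcal L_t$ with $c=1/20020$. As $\mathcal L_0=2000\Delta+D_0$, Markov's inequality gives
$$\mathbb P(\tau>t)\le(1-c/b)^t(1+D_0),\qquad\text{and so}\qquad\mathbb E\,\tau=O(b\Lambda).\tag{12}$$

**Sums after time $\tau$.** Summing Lemma 5 and using $\mathcal L\ge0$ gives
$$\mathbb E\sum_{t\ge\tau}h_tD_t\le10\,\mathbb E\,\mathcal L_\tau=O(1+\Delta).\tag{13}$$
By (4) and $bh_t\le1$, Lemma 5 also implies
$$\mathbb E_t\,\mathcal L_{t+1}\le\big(1-h_t\mathbb E_t[s_t]/2001\big)\mathcal L_t .$$
For $t<T$ we have $\mathcal L_t\ge E_t>\delta$. By concavity of the logarithm,
$$\mathbb E_t\log(1+\mathcal L_{t+1}/\delta)\le\log(1+\mathcal L_t/\delta)-h_t\mathbb E_t[s_t]/4002 .$$
Hence $\mathbb E\sum_{\tau\le t<T}s_th_t=O(\Lambda)$. Summing the first inequality in (9) over any interval of iterations, and using $0<bh_t\le1$, gives $\sum h_t\le3+3\sum s_th_t$. Therefore
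$$\mathbb E\sum_{\tau\le t<T}h_t=O(\Lambda).\tag{14}$$

**Unsafe iterations.** Call iteration $t$ *safe* if
$$\theta h_t\le1/b\qquad\text{and}\qquad12h_t\sqrt{b\rho}\,(1+D_t/k)\le1 .$$
This is determined before the sketch is drawn. The indicator $U_t$ of an unsafe iteration is at most $h_t\big(2b+12\sqrt{b\rho}\,(1+D_t/k)\big)$. Use this bound for $t\ge\tau$, and the bound $U_t\le1$ for $t<\tau$. By (12)–(14) and $\Lambda\ge1$,
$$\mathbb E\sum_{t<T}U_t=O\Big(b\Lambda+\sqrt{b\rho}\,\big(\tfrac\Delta k+\Lambda\big)\Big).\tag{15}$$

**Counting all iterations.** At a safe iteration, $\gamma=1/(bh_t^2)\ge144\rho(1+D_t/k)^2$. By Lemmas 2–4, the step is accepted with conditional probability at least $7/8$. An accepted step with $s_t<1$ has $q_t=\eta$. Thus $s_t=1$ with conditional probability at least $7/8-\mathbb E_t[q_t^2]/\eta^2$.

Let $Y_t=\log_\theta(bh_t)$, so that $Y_0=0$ and $Y_t\le0$. At a safe iteration, $Y_t$ increases by $1$ if $s_t=1$ and decreases by $1$ otherwise. At an unsafe iteration, it decreases by at most $1$. In all cases,
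$$\mathbb E_t[Y_{t+1}-Y_t]\ge\tfrac34-2U_t-2\,\mathbb E_t[q_t^2]/\eta^2 .$$
Sum over $t<\min\{T,j\}$, use $Y_t\le0$, and let $j\to\infty$. This gives
$$\tfrac34\,\mathbb E\,T\le2\,\mathbb E\sum_{t<T}U_t+\frac2{\eta^2}\,\mathbb E\sum_{t\ge0}q_t^2 .$$
By (8), $\sum_tq_t^2\le4\Delta/b$. Together with (15), this proves the theorem. ∎

### A.8 Proof of Corollaries 1 and 2

For Corollary 1, take $b=k=1$ and $\rho=\mu$ in Theorem 1, and apply Lemma 6.

For Corollary 2, take $\rho=\mu d^*/K\le\mu$. Then $d_\rho(x^*)\le(\mu/\rho)d_\mu(x^*)\le K$. Take $k=1$ in general and $k=K$ in the separable case. In both cases capacity $2K$ suffices, and $\rho/(\mu k^2)=\omega^3\le1$. Theorem 1 gives
$$\mathbb E\,T=O\big(\Delta/b+\Delta\sqrt{b\omega^3}+b\Lambda\big).$$
With the stated $b$, the three terms are at most $\omega\Delta+\sqrt{\Delta\Lambda}$, $\omega\Delta$ and $\Lambda+\sqrt{\Delta\Lambda}$, respectively. The argument is unchanged when upper bounds are used. ∎

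### A.9 Proof of Theorem 2

Each call to Algorithm 1 starts with zero velocity, and its energy never increases. Hence $\overline\Delta$ bounds the gap at the start of every stage.

**Correctness.** Suppose the point $x$ tested in stage $j$ has gap greater than $\delta$. By (3), $\lambda_f(x)^2>\delta$. With $w=H(x)^{-1}\nabla f(x)$, we have
$$\lambda_f(x)^2=\langle\nabla f(x),w\rangle\le\widetilde\lambda_f(x)\|w\|_{H_S},\qquad\mathbb E\|w\|_{H_S}^2=\lambda_f(x)^2 .$$
If the test passes, then $\widetilde\lambda_f(x)^2\le2^{-j}\varepsilon\lambda_f(x)^2$, and so $\|w\|_{H_S}^2\ge2^j\lambda_f(x)^2/\varepsilon$. By Markov's inequality, this has conditional probability at most $2^{-j}\varepsilon$. Summing over $j$ bounds the probability of an incorrect output by $\varepsilon$.

**Termination.** Let $j^*=\lceil\log_2(4d^*)\rceil$, and consider a stage $j\ge j^*$. By Corollary 1 and Markov's inequality, it ends with gap at most $\delta_j<1/12$ with conditional probability at least $7/8$. In that case (3) gives $\lambda_f(x)\le1/2$, and then $\lambda_f(x)^2\le3\delta_j$.

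By Lemma 7, the matrix $M=A(x)H(x)^{-1/2}$ satisfies $\|M\|_F^2\le d_\mu(x)\le2^j$, and $\|M\|_2\le1$. Thus $H_S\succeq0.99H$ with probability at least $7/8$, in which case the test passes. Each such stage is therefore the last with conditional probability at least $3/4$.

The final stage $J$ satisfies $\mathbb P(J\ge j^*+i)\le4^{-i}$ for integers $i\ge0$. Since $2^{j^*}<8d^*$, this gives the bound on the capacity. The total number of iterations is $O\big(J(\overline\Delta+\log(1/(\varepsilon\delta))+J)\big)$, and its expectation has the stated order. ∎

## B Auxiliary results

**Lemma 6.** *We have $\langle\nabla f(x_0),x_0-x^*\rangle\le2(1+\Delta)e^{1+\Delta}$. Consequently, $\Lambda=O(\Delta+\log(1/\delta))$.*

*Proof.* Let $\phi(t)=f(x_0+t(x^*-x_0))$ and $r=\phi''(0)^{1/2}$. Since $\phi'(1)=0$, the inner product equals $\int_0^1\phi''(t)\,dt$, and $\Delta=\int_0^1t\phi''(t)\,dt$.

We may assume $x_0\ne x^*$. Self-concordance says that $(\phi'')^{-1/2}$ is $1$-Lipschitz, so $\phi''(t)\ge r^2/(1+tr)^2$. Integrating gives $\Delta\ge\log(1+r)-1$.

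Let $t_1=1/(2(1+r))$. By (1), $\phi''\le4r^2$ on $[0,t_1]$. Hence
$$\int_0^1\phi''(t)\,dt\le4r^2t_1+\Delta/t_1\le2(1+r)(1+\Delta)\le2(1+\Delta)e^{1+\Delta}.\qquad∎$$

**Lemma 7.** *If $f(x)-f(x^*)\le1/12$, then $d_\mu(x)\le4d_\mu(x^*)$.*

*Proof.* The gap equals $B_f(x,x^*)$, so the first inequality in (2) gives $\|x-x^*\|_{H(x^*)}\le1/2$. The same bound holds for the smaller matrix $\nabla^2f_0(x^*)$. Applying (1) to $f_0$ gives $\nabla^2f_0(x)\preceq4\nabla^2f_0(x^*)$. Thus $d_\mu(x)\le d_{\mu/4}(x^*)\le4d_\mu(x^*)$. ∎
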